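# Order barriers for one-parameter probabilistic manifold decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric probabilistic manifold decomposition (PPMD) predicts the residual of a low-rank approximation from $q$ spectral coordinates built from shortest-path distances. We show that these distances limit the order of convergence, even for polynomial solution maps. We consider one parameter, a bounded number of graph neighbors, and the worst-case uniform error over quasi-uniform designs of spacing $h$ with bounded repetition. Suppose that the predicted coordinates depend continuously on the data, and that the lifting weights depend only on these coordinates and the graph distances and have absolute sum at most $\Lambda$. Then the error is at least $c\Lambda^{-q-1}h^{q+3}$. The exponent $q+3$ is optimal in this class of schemes.

For $q=1$, the lower bound $ch^4$ requires no stability assumption. It holds for every prescribed lifting kernel and ridge parameter when the parameter kernel is reflection invariant. PPMD itself attains order four with Matérn kernels whenever the residual is a smooth embedded arc. For such arcs and $n$ independent samples from a density bounded above and below, it attains $O((\log n/n)^3)$ in $L^2$ with high probability.

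## 1. Introduction

A parametric reduced order model replaces many solutions of a discretized partial differential equation by a few training solutions and an inexpensive prediction. Its value depends on how quickly the prediction error decreases as training solutions are added. For a smooth solution map, direct regression of the snapshots can converge with any algebraic order. One would like to know whether a nonlinear latent representation retains this property.

Guo and Xiao introduced PPMD in [9]. The method removes the leading modes of a proper orthogonal decomposition (POD), measures distances between the residuals by shortest paths as in Isomap [16], and forms diffusion coordinates [2]. Kernel ridge regression (KRR) maps parameters to coordinates and lifts coordinates to residuals. The analysis in [10] proves consistency by comparing empirical and population coordinates. If these differ by $E_{\rm b}$, its lifting bound contains $\lambda^\beta+E_{\rm b}/\lambda^2$ with $\beta\le1$. This is at best of order $E_{\rm b}^{1/3}$, which is $n^{-1/6}$ when $E_{\rm b}$ has the Monte Carlo size $n^{-1/2}$. Related upper bounds treat KRR after linear dimension reduction [5] and KRR with a diffusion maps kernel [11].

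The closest earlier results concern curve interpolation in the cumulative chord length parameter. Floater [6] proved that chordal cubic splines have order four. Kozera [14] found that passing from piecewise cubics to quartics improves the order only for special samplings. These results concern particular interpolants. Arias-Castro and Chau [1] showed that graph distances can be improved upon as estimates of intrinsic distances. That does not give a lower bound for PPMD, because a distortion of the coordinates enters both regressions and can cancel in their composition.

This work determines how much can cancel, for one parameter and a bounded number of neighbors. Our lower bounds use two polynomial solution maps, sampled at nearly equispaced values, whose graph distances agree exactly. For one coordinate, the squares of the two sets of nodes differ by a constant of order $h^4$, which no lifting weights can remove. For $q$ coordinates, a continuous encoder, and bounded weights, a topological argument gives the barrier $q+3$. Borsuk–Ulam arguments for continuous encoders go back to DeVore, Howard, and Micchelli [4], and appear in model reduction in [8]. Here the solution set is only a curve, and the equality of codes must be solved together with one equation for each graph edge.

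The lower bounds are worst-case statements in the uniform norm, and the designs repeat each value a bounded number of times. For one coordinate and at most two neighbors, no repetition is needed.

The upper bounds assume a smooth embedded residual arc and use no population coordinates. At a fixed bandwidth, we show that the first empirical coordinate is a regular function of the parameter. Two Matérn regressions of equal order then cancel the leading effect of its remaining roughness, which gives order four. Straight chords in place of shortest paths give every order on the same test problems.

Section 2 describes PPMD and a larger class of schemes. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 discusses their limitations.

## 2. Parametric probabilistic manifold decomposition

### 2.1. Trajectories and low-rank representation

The space and time discretizations are fixed. We identify the weighted trajectory space of [10] isometrically with Euclidean $\mathbb R^N$. Let $u:\mathcal D=[-1,1]\to\mathbb R^N$ be the discrete solution map, and let $\mu_1\le\dots\le\mu_n$ be the training parameters. Their distinct values are called *nodes*.

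A design with $J$ nodes is *regular* if $\pm1$ are nodes, all gaps lie in $[h,3h]$ with $h:=1/J$, and each node is sampled at most $2k_0$ times. Here $k_0$ is the fixed initial number of neighbors, so $h\asymp1/n$.

We normalize by subtracting the training mean $\bar u$. With $\Psi_r$ the POD basis of fixed rank $r$, set
$$
z(\mu):=\Psi_r^\top(u(\mu)-\bar u),\qquad \mathbf r(\mu):=(I-\Psi_r\Psi_r^\top)(u(\mu)-\bar u),\qquad \mathbf r_i:=\mathbf r(\mu_i).
$$

### 2.2. Residual graph and spectral coordinates

Each sample selects its $k$ nearest other residuals, with ties broken by index. Two samples are joined by an edge of length $\|\mathbf r_i-\mathbf r_j\|$ if either selects the other. As in [10], $k$ is the smallest integer $k\ge k_0$ giving a connected graph. Let $d_G$ be the matrix of shortest-path distances, and put
$$
A_{ij}:=\exp(-d_G(i,j)^2/\varepsilon^2),\qquad (P_{\rm res})_{ij}:=A_{ij}\Big/\sum_lA_{il}.
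$$
Let $(\vartheta_l,\psi_l)$ be the eigenpairs of $P_{\rm res}$ in decreasing order, with $\vartheta_0=1$. The eigenvectors have unit norm for the stationary measure and satisfy $\psi_l(1)\le0$ for $l\ge1$. For an integer $t_{\rm res}\ge1$, the coordinates are $\phi_i:=(\vartheta_l^{t_{\rm res}}\psi_l(i))_{l=1}^q$.

### 2.3. Residual lifting and reconstruction

KRR minimizes $n^{-1}\sum_i\|y_i-f(x_i)\|^2+\lambda\|f\|_{\mathcal H}^2$, with one scalar kernel for all components. PPMD fits $\widehat z$ to $(\mu_i,z(\mu_i))$, $\widehat\phi$ to $(\mu_i,\phi_i)$, and $\widehat{\mathcal K}$ to $(\phi_i,\mathbf r_i)$. Its prediction is
$$
\widehat u(\mu):=\bar u+\Psi_r\widehat z(\mu)+\widehat{\mathcal K}(\widehat\phi(\mu)).
$$

**Definition 2.1 (Graph-metric scheme).** A graph-metric scheme with $q$ coordinates predicts the residual by
$$
\sum_{i=1}^nw_i(E(\mu);d_G)\,\mathbf r_i,\qquad \sum_iw_i=1.
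$$
The encoder $E(\mu)\in\mathbb R^q$ may use all training data. The weights are arbitrary functions of the code $E(\mu)$ and the matrix $d_G$. We write $\mathfrak e(\mu)$ for the distance from this prediction to $\mathbf r(\mu)$. The encoder is *continuous* if it is jointly continuous in $\mu$, the training data, and $d_G$.

PPMD is such a scheme, with $E=\widehat\phi$, whenever $\varepsilon$, $t_{\rm res}$, the lifting kernel, and its ridge parameter are functions of $d_G$. In particular, they may depend arbitrarily on $n$. Indeed, the representer theorem gives $\widehat{\mathcal K}(y)=\sum_iw_i(y)\mathbf r_i$ with weights determined by $y$ and the $\phi_i$. Since $\sum_i\mathbf r_i=0$, adding a common constant makes the weights sum to one. Orthogonality gives $\|u(\mu)-\widehat u(\mu)\|\ge\mathfrak e(\mu)$.

## 3. Lower bounds for PPMD

### 3.1. Residual geometry and graph distances

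**Assumption 1 (Embedded residual arc).** The derivatives of $u$ up to order $\max(8,q+4)$ are bounded by $B$, and $\|\mathbf r(\mu)-\mathbf r(\mu')\|\ge|\mu-\mu'|/B$ on $\mathcal D$.

Constants $c,C>0$ may depend on $B,q,r,k_0$, and in Section 4 also on $\varepsilon$, $t_{\rm res}$, and the kernel order. They do not depend on $n$ or $N$.

A design is *balanced at scale $\ell$* if every subinterval of $\mathcal D$ of length $\ell$ contains between $cn\ell$ and $Cn\ell$ samples. Regular designs are balanced at scale $4h$. Let $s(\mu)$ be arc length along $\mathbf r$, and put
$$
s_i:=s(\mu_i),\qquad \delta_{ij}:=|s_i-s_j|-d_G(i,j).
$$

**Lemma 3.1 (Graph distance defect).** *Suppose that Assumption 1 holds and the design is balanced at a sufficiently small scale $\ell$. Then samples at the same node have graph distance zero, and consecutive nodes are joined by an edge. Moreover,*
$$
0\le\delta_{ij}\le C\ell^2|s_i-s_j|,\qquad |\delta_{ij}-\delta_{i'j}|\le C\ell^3\quad\text{if }|\mu_i-\mu_{i'}|=O(\ell).\tag{3.1}
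$$

*Proof.* A residual ball of radius $O(\ell)$ contains $O(n\ell)$ samples. Hence connectivity is reached with $k\le Cn\ell$, and all edges have parameter length $O(\ell)$. At this scale, $\|\mathbf r(\mu')-\mathbf r(\mu)\|$ increases strictly as $\mu'$ moves away from $\mu$ on either side. Every sample other than the first at its node selects that first sample, which proves the first claim.

Let $a<b$ be consecutive nodes. By connectivity and monotonicity, up to reflection, a sample at some node $x\le a$ selects one at $b$. Suppose $x<a$. By monotonicity, every node $y\le a$ with $\|\mathbf r(y)-\mathbf r(a)\|\le\|\mathbf r(b)-\mathbf r(a)\|$ satisfies $\|\mathbf r(y)-\mathbf r(x)\|<\|\mathbf r(b)-\mathbf r(x)\|$. These nodes therefore carry at most $k$ samples in total. So a sample at $a$ selects one at $b$.

It follows that $d_G(i,j)\le|s_i-s_j|$. Each edge is at least $1-C\ell^2$ times the length of its arc, which proves the first estimate.

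For the second, take $\mu_j\le\mu_i\le\mu_{i'}$. The triangle inequality gives $\delta_{i'j}\ge\delta_{ij}$. A shortest path from $j$ to $i'$ visits a sample $l$ with $\mu_i-C\ell\le\mu_l\le\mu_i$. Then
$$
d_G(j,i')\ge d_G(j,l)+s_{i'}-s_l-C\ell^3\ge d_G(j,i)+s_{i'}-s_i-C\ell^3 .
$$
The reflected case is identical. If $\mu_j$ lies between $\mu_i$ and $\mu_{i'}$, the first estimate suffices. ∎

### 3.2. Polynomial test problems

Set $D:=q+5$, $\kappa:=1/(8D^3)$, $v(x):=(x,\dots,x^D)^\top$, and $G_0:=\operatorname{diag}(1,\kappa,\dots,\kappa)$. For polynomials $P,R$ of degree at most $q+1$ with coefficients in $[-1,1]$, define
$$
\Gamma_0(x,y):=\|G_0^{1/2}(v(x)-v(y))\|^2,
$$
$$
\Gamma_{P,R}(x,y):=c_0(y-x)^2\Big[P\big(\tfrac{x+y}2\big)\big((y-x)^2-h^2\big)+h^2R\big(\tfrac{x+y}2\big)\Big].
$$
The symmetric polynomial $\frac12[\Gamma_{P,R}(x,0)+\Gamma_{P,R}(y,0)-\Gamma_{P,R}(x,y)]$ vanishes on both axes. It therefore equals $v(x)^\top G_1v(y)$ for a symmetric matrix $G_1$. Fix $c_0=c_0(q)>0$ so that always $\|G_1\|\le\kappa/2$. On $[-1,1]$ we have $\|v'\|^2\le D^3$, so the curve $\gamma:=(G_0+G_1)^{1/2}v$ satisfies
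$$
\|\gamma(x)-\gamma(y)\|^2=(\Gamma_0+\Gamma_{P,R})(x,y),\qquad |\langle\gamma'(x),\gamma'(y)\rangle-1|\le\tfrac3{16}.\tag{3.2}
$$
Both $\Gamma_0$ and $\Gamma_{P,R}$ have gradient $O(h)$ where $|x-y|\le3h$.

Take $J$ increasing points $x_j\in[-1,1]$ with gaps in $[0.9h,1.1h]$. Let $x(\mu)$ be the increasing affine map from $\mathcal D$ onto their convex hull, and use their preimages as nodes. With $M:=\lceil(k_0+1)/3\rceil$, sample each interior node $M$ times and each end node $2M$ times. Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of this empirical measure. The associated *test problem* is
$$
u(\mu):=\big(2\pi_{D+1}(\mu),\dots,2\pi_{D+r}(\mu),\ \gamma(x(\mu))\big)\in\mathbb R^{r+D}.
$$
For large $J$ its design is regular, and $u$ is a polynomial of degree at most $D+r$ with uniformly bounded coefficients. It can be realized as a discrete Navier–Stokes solution map by identifying the coordinate vectors with orthonormal divergence-free trajectories and defining the forcing by substitution.

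**Lemma 3.2 (Properties of the test problems).** *For large $J$, the following hold.*

1. *The residual is $\gamma(x(\mu))$ minus its training mean, and Assumption 1 holds uniformly.*
2. *$d_G$ is distance along the polygon with vertices $\gamma(x_j)$.*
3. *For every $\varepsilon>0$, the coordinates $\phi_i$ depend continuously on $d_G$. If $d_G$ is invariant under reversal of the samples, then $\psi_1$ is antisymmetric.*
4. *If $w_j$ is the total weight that a scheme gives to node $j$ at the query $\mu$, then*
$$
\Big|\sum_jw_jx_j^d-x(\mu)^d\Big|\le\sqrt{2/\kappa}\;\mathfrak e(\mu),\qquad1\le d\le D.\tag{3.3}
$$

*Proof.* The empirical covariance is block diagonal. Its first block is $4I_r$, and its second has norm below $4$. With (3.2), this proves the first claim. The fourth follows from $G_0+G_1\ge(\kappa/2)I$.

By (3.2), chords between adjacent nodes are shorter than $1.2h$, and all other chords between distinct nodes are longer than $1.6h$. Each sample has at least $3M-1$ other samples at its own or adjacent nodes. Thus no edge skips a node when $k\le3M-1$. For $k=3M-1\ge k_0$, samples at every node except the second and the second last select all samples at the adjacent nodes, so the graph is connected. Lemma 3.1 now gives the second claim.

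Consequently $d_G$ is a metric on a line. On functions of the nodes, $P_{\rm res}$ is a Gaussian matrix multiplied on both sides by positive diagonal matrices, and is therefore strictly totally positive. By the Gantmacher–Krein theorem [15, Chapter 5], its eigenvalues are positive and simple, and $\psi_l$ has exactly $l$ sign changes and nonzero end entries. This proves the third claim. ∎

### 3.3. The barrier for one coordinate

**Theorem 3.3 (Order four barrier).** *Let $q=1$. For every large even $J$, there are two test problems with symmetric designs and the same reversal-invariant $d_G$ that have the following property. Suppose that the encoder of a graph-metric scheme is continuous in $\mu$ and, for some $\mu_0\in[0,\frac12]$, satisfies*
$$
E(-\mu_0)\le0\le E(\mu_0)\tag{3.4}
$$
*on both problems. Then $\sup_\mu\mathfrak e(\mu)\ge ch^4$ on one of them. If $k_0\le2$, the statement also holds with every node sampled exactly once.*

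*Proof.* Write $J=2L$. The unknowns are $\Delta_0,\dots,\Delta_{L-1}\in[0.95h,1.05h]$ and $\theta\in[-\frac14,\frac14]$. Define
$$
t_1:=\Delta_0/2,\qquad t_{j+1}:=t_j+\Delta_j,\qquad t_{1-j}:=-t_j\qquad(j\ge1).
$$
Put $\zeta:=t_{L-1}+\theta h$ and $P(x):=\zeta^2-x^2$. The two problems use the polynomials $(\pm P,0)$ and the points
$$
x_j^\pm:=t_j\pm\eta h^4/t_j,\qquad 1-L\le j\le L,
$$
where $\eta>0$ is a small constant.

Let $F_{ij}$ be the difference of their squared chords between nodes $i$ and $j$. For $0\le i<j\le\min(i+2,L)$, the gradient bound gives
$$
F_{ij}=2\Gamma_{P,0}(t_i,t_j)+O(\eta h^5/|t_i|).
$$
The midpoint of $[t_i,t_{i+1}]$ is at least $h/5$ away from $\zeta$. There $|P|\ge ch/|t_i|$, and the sign of $P$ depends only on $i$. For small $\eta$, the function $F_{i,i+1}$ therefore has opposite signs on the faces $\Delta_i=0.95h$ and $\Delta_i=1.05h$.

The midpoint of $[t_{L-2},t_L]$ is within $h/40$ of $t_{L-1}$. On the faces $\theta=\pm\frac14$, the value of $P$ there has the sign of $\theta$ and modulus at least $ch$. So $F_{L-2,L}$ has opposite signs on these faces. The Poincaré–Miranda theorem gives a common zero of these $L+1$ functions.

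By reflection and Lemma 3.2, the two matrices $d_G$ agree. If $k_0\le2$ and each node is sampled once, then $k\le2$. The only possible additional edges skip the second and the second last node. Their lengths also agree, because $F_{L-2,L}=0$.

Let $E^\pm$ be the two encoders. By (3.4), the function $E^+(\mu)-E^-(-\mu)$ vanishes at some $\mu_*$ with $|\mu_*|\le\frac12$. The scheme uses the same weights at the corresponding queries $x_L^+\mu_*$ and $-x_L^-\mu_*$. For every $j$,
$$
(x_j^+)^2-(x_j^-)^2=4\eta h^4 .
$$
Hence the two predictions of $x^2$ differ by exactly $4\eta h^4$, whatever the weights are. The true values differ by $4\eta h^4\mu_*^2\le\eta h^4$. Estimate (3.3) completes the proof. ∎

For PPMD, (3.4) holds with $\mu_0=0$ whenever the parameter kernel is invariant under $(\mu,\mu')\mapsto(-\mu,-\mu')$. Indeed, $\psi_1$ is antisymmetric, so $\widehat\phi$ is odd. This case needs no continuity, and it includes all radial and polynomial kernels. When each node is sampled once, antisymmetry follows at any fixed bandwidth from Lemma 4.2 below. For other regressions, (3.4) with $\mu_0=\frac12$ asks only for two signs.

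### 3.4. The barrier for several coordinates

For general $q$, the polynomial $P$ must range over a family in which its zeros cross the grid. The next lemma allows division by it.

**Lemma 3.4 (Discrete division).** *Let $P$ be a real polynomial of degree $m\le q$ whose coefficients have absolute sum $\frac12$. Let $c_j\in[-1,1]$ be separated by $h/2$, where $h\le1$. For every sequence $(g_j)$, there are a sequence $\sigma$ and a polynomial $R$ of degree at most $q$ such that*
$$
P(c_j)\sigma_j+R(c_j)=g_j .
$$
*All $\sigma_j$ and all coefficients of $R$ are bounded by $Ch^{-m}\|g\|_\infty$.*

*Proof.* Let $\zeta_l$ be the complex zeros of $P$ of modulus at most $2$, with multiplicity. Factoring $P$ gives $|P(x)|\ge c\prod_l|x-\zeta_l|$ on $[-1,1]$. Choose a grid point $e_l$ nearest to $\zeta_l$, and let $Z$ be the set of these points. For a grid point $x\notin Z$, we have $|x-\zeta_l|\ge|x-e_l|/2\ge h/4$. Hence
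$$
|P(x)|\ge ch^m\prod_{e\in Z}\frac{|x-e|}h .
$$
Let $R$ be the Lagrange interpolant of $g$ on $Z$, with $R=0$ if $Z$ is empty. Lagrange's formula gives the bound on its coefficients and, for $x=c_j\notin Z$,
$$
|g_j-R(x)|\le C\|g\|_\infty\prod_{e\in Z}\frac{|x-e|}h .
$$
Take $\sigma_j=(g_j-R(c_j))/P(c_j)$ off $Z$, and $\sigma_j=0$ on $Z$. ∎

**Theorem 3.5 (Order $q+3$ barrier).** *Let $q\ge1$, let $J$ be large and even, and let $\Lambda\ge1$ be arbitrary. For every graph-metric scheme whose encoder is continuous on the test problems, there are a test problem with $J$ nodes and a query $\mu$ at which*
$$
\sum_i|w_i|>\Lambda\qquad\text{or}\qquad\mathfrak e(\mu)\ge c\,\Lambda^{-q-1}h^{q+3}.
$$

*Proof.* Put $\beta:=\beta_0/\Lambda$. The small constants $\beta_0\le\frac13$ and $\eta$ below depend only on $q$.

*Step 1: a family with an involution.* Let $\Sigma$ be the unit $\ell^1$ sphere in $\mathbb R^{q+1}$. Split $p=(p_0,\dots,p_q)\in\Sigma$ at its median:
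$$
a_i:=\operatorname{sgn}(p_i)\min\Big\{|p_i|,\Big(\tfrac12-\sum_{l<i}|p_l|\Big)_+\Big\},\qquad b:=p-a .
$$
Both $a$ and $b$ are continuous and odd in $p$, and both have $\ell^1$ norm $\frac12$. Set
$$
P(x):=\sum_{i=0}^qa_ix^i,\qquad \Xi(Y):=\sum_{d=0}^qb_{q-d}Y^{-d},\qquad \alpha:=\eta h^2\sum_{i=0}^q|b_i|h^i .
$$
If $m=\deg P$, then $b_i=0$ for $i<m$. Thus $\alpha\le\eta h^{m+2}$.

Let $\mathcal B$ be the box of pairs $(\sigma,R)$, with $\sigma\in\mathbb R^{J-1}$ and $\deg R\le q$, whose entries and coefficients have modulus at most $1/20$. With $J=2L$, define $t_{1-L}<\dots<t_L$ by
$$
t_0=-t_1,\qquad(t_{j+1}-t_j)^2=h^2(1+\sigma_j).
$$
To $\omega=(p,\sigma,R)\in\Sigma\times\mathcal B$ we associate the test problem with polynomials $(P,R)$ and points
$$
x_j:=\beta h\big(Y_j+\alpha\,\Xi(Y_j)\big),\qquad Y_j:=t_j/(\beta h).
$$
Since $|Y_j|\ge1/(3\beta)\ge1$, we have $|x_j-t_j|\le\eta h^{m+3}$. Let $E(\omega)$ be the code at the query with $x(\mu)=0$. It is continuous in $\omega$.

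The involution $\iota\omega:=(-p,\sigma,-R)$ changes the signs of $\Gamma_{P,R}$ and $\Xi$. It preserves $\alpha$ and the $t_j$.

*Step 2: the chord equations.* Let $c_j:=(t_j+t_{j+1})/2$. Define $g_j(\omega)$ by writing the difference of the $j$th squared chords of $\omega$ and $\iota\omega$ as
$$
2c_0h^4(1+\sigma_j)\big[P(c_j)\sigma_j+R(c_j)-g_j(\omega)\big].\tag{3.5}
$$
This difference equals $2\Gamma_{P,R}(t_j,t_{j+1})+O(\eta h^{m+4})$. Hence $|g_j|\le C\eta h^m$. Also, $g$ is continuous and $g(\iota\omega)=-g(\omega)$.

For fixed $\omega$, consider the linear system
$$
P(c_j)\sigma_j'+R'(c_j)=g_j(\omega)
$$
in the unknown pair $(\sigma',R')$. By Lemma 3.4, its matrix is onto, and for small $\eta$ it has a solution in the interior of $\mathcal B$. Let $T(\omega)$ be its solution in $\mathcal B$ of least Euclidean norm.

The set of solutions in $\mathcal B$ has a closed graph as a function of $\omega$. Interior solutions are dense in this set, and each continues to nearby $\omega$ because the matrix is onto. The set therefore varies continuously, and so does $T$. If $T(\omega)=(\sigma',R')$, then $T(\iota\omega)=(\sigma',-R')$.

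*Step 3: equal chords and equal codes.* We claim that
$$
\Phi(\omega):=\big(E(\omega)-E(\iota\omega),\ (\sigma,R)-T(\omega)\big)
$$
has a zero. Identify $\Sigma$ and $\mathcal B$ radially with a round sphere and a ball. The involution is free, and $\Phi$ is equivariant for the signs $(-,+,-)$ on its three blocks. Thus $\Phi$ is a section of a vector bundle over $(\Sigma\times\mathcal B)/\iota$ whose rank equals the dimension of the base.

For such a bundle, the number of zeros modulo two is invariant under homotopies without boundary zeros [12, Chapter 5]. The section $\Phi_0:=(p_1,\dots,p_q,\sigma,R)$ has exactly one zero in the quotient, of local degree $\pm1$. For $0\le s<1$, the section $s\Phi+(1-s)\Phi_0$ has no boundary zero, because $sT$ lies in the interior of $\mathcal B$. So $\Phi$ cannot be nowhere zero.

At a zero, (3.5) vanishes for every $j$. The problems $\omega$ and $\iota\omega$ then have the same $d_G$ and the same code, and hence the same weights $w_j$ at $x=0$.

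*Step 4: the common weights fail.* Suppose that $\sum_j|w_j|\le\Lambda$ and that both errors are at most $c_1\beta^{q+1}h^{q+3}$, where $c_1\le1$. Write $\langle f\rangle:=\sum_jw_jf(Y_j)$. By (3.3),
$$
|\langle(Y\pm\alpha\Xi)^d\rangle|\le Cc_1h^{q+3-d},\qquad1\le d\le q+1.\tag{3.6}
$$
We also have $\langle1\rangle=1$ and $|\langle Y^{-d}\rangle|\le\Lambda(3\beta)^d\le3\beta_0$ for $d\ge1$.

The difference $(Y+\alpha\Xi)^d-Y^d$ is $\alpha$ times a Laurent polynomial with bounded coefficients and degree below $d$. Induction in (3.6) therefore gives $|\langle Y^d\rangle|\le Ch^2$ for $1\le d\le q+1$.

Choose $i$ with $|b_i|\ge1/(2q+2)$, and put $d:=q+1-i$. Then
$$
\big\langle(Y+\alpha\Xi)^d-(Y-\alpha\Xi)^d\big\rangle
=2d\alpha\big(\langle Y^{d-1}\Xi\rangle+O(\alpha^2)\big)
=2d\alpha\big(b_i+O(\beta_0+h^2)\big).
$$
For small $\beta_0$ and $h$, its modulus is at least $c\alpha\ge c'\eta h^{i+2}$. By (3.6), it is at most $Cc_1h^{i+2}$. This is a contradiction when $c_1$ is small. ∎

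By Lemma 3.2, Theorem 3.5 applies to PPMD with any prescribed bandwidth, any continuous parameter kernel, and positive ridge parameters. If $M'$ real hyperparameters of the lifting are tuned continuously from the full data, they can be appended to the code. The theorem then applies with $q+M'$ in place of $q$.

Both theorems also restrict the $L^2$ error. If the predictions stay bounded in $H^m(\mathcal D)$ for some $m\ge1$, the Gagliardo–Nirenberg inequality gives $\|u-\widehat u\|_{L^2}\ge c\|u-\widehat u\|_{L^\infty}^{2m/(2m-1)}$.

## 4. Upper bounds and sharpness

### 4.1. Sharpness among graph-metric schemes

Better estimates of arc length raise the order of curve interpolation [7]. The following scheme transmits this information through $q$ numbers.

**Proposition 4.1 (Order $q+3$ is attained).** *For every $q\ge1$, there is a graph-metric scheme with a continuous encoder such that, under Assumption 1 and on sufficiently fine regular designs, $\sum_i|w_i|\le C$ and $\mathfrak e(\mu)\le Ch^{q+3}$ for all $\mu$.*

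*Proof.* Keep one sample per node, and let $\tau_j$ be its graph distance from the first node. By (3.1), the gaps of $(\tau_j)$ are comparable to $h$, and consecutive values of $s_j-\tau_j$ differ by $O(h^3)$.

Moving least squares [17, Chapter 4] provides smooth functions $\chi_j$ that depend continuously on $(\tau_j)$ and reproduce polynomials of degree $q+2$ within distance $h$ of $[\tau_1,\tau_J]$. They are supported in $|\tau-\tau_j|\le Ch$ and satisfy $|\chi_j^{(l)}|\le Ch^{-l}$. Define
$$
w_j(y):=\chi_j(y_1)+\sum_{l=2}^qy_l\frac{h^l}{l!}\chi_j^{(l)}(y_1).
$$

For a query of arc length $s$, let $\tau_*$ be the value at $s$ of the piecewise linear interpolant of $s_j\mapsto\tau_j$. Write $y=(\tau_*+h\xi_1,\xi_2,\dots,\xi_q)$ with $|\xi|\le1$. On the support of the weights, $s_j-s=\tau_j-\tau_*+O(h^3)$. Hence, for $1\le d\le q+2$,
$$
\mathcal M_d(\xi):=\sum_jw_j\Big(\frac{s_j-s}h\Big)^d=\xi_1^d+\sum_{l=2}^{\min(d,q)}\binom dl\xi_l\,\xi_1^{d-l}+O(h^2),
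$$
where the remainder is estimated in $C^1$ as a function of $\xi$.

The polynomial part of $(\mathcal M_1,\dots,\mathcal M_q)$ is $\xi+O(|\xi|^2)$. The contraction principle gives a unique small zero $\xi=O(h^2)$, continuous in the data. We take the corresponding $y$ as the code. Then $\mathcal M_{q+1}$ and $\mathcal M_{q+2}$ are $O(h^2)$, and Taylor expansion in arc length gives $\mathfrak e\le Ch^{q+3}$.

To compute the encoder from the data, replace arc length by that of a moving least squares fit of degree $q+3$ to $(\mu_i,\mathbf r_i)$. This changes $s$ and the $s_j$ by $O(h^{q+3})$ and leaves the estimates intact. ∎

### 4.2. Regularity of the empirical spectral coordinate

For the rest of the paper, $q=1$, and $\varepsilon$ and $t_{\rm res}$ are fixed.

**Lemma 4.2 (Empirical coordinate).** *Suppose that Assumption 1 holds and the design is balanced at a sufficiently small scale $\ell$. Then $\vartheta_1$ is simple, and there is a function $g$ on $\mathcal D$ with*
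$$
g'\ge c,\qquad\|g\|_{C^3}\le C,\qquad\|g^{(4)}\|_\infty\le C/\ell,\qquad|g(\mu_i)-\phi_i|\le C\ell^3 .
$$
*On a regular design, with $\ell=4h$, one can take $g(\mu_i)=\phi_i$.*

*Proof.* Let $\nu$ be the empirical measure of the $s_i$. For $a\in s(\mathcal D)$, let $\nu_a$ be the probability measure proportional to $e^{-(a-b)^2/\varepsilon^2}\nu(db)$. Then $c\nu\le\nu_a\le C\nu$. Put $(\mathcal Pf)(a):=\int f\,d\nu_a$, and let $P^\circ$ be the restriction of $\mathcal P$ to the samples. Differentiation gives
$$
(\mathcal Pf)'(a)=\frac2{\varepsilon^2}\iint_{b'<b}(f(b)-f(b'))(b-b')\,\nu_a(db)\,\nu_a(db')=\sum_lQ_l(a)f_l',\tag{4.1}
$$
where the $f_l'$ are the slopes of $f$ between consecutive nodes. Let $Q_l^0>0$ be the coefficients obtained with $\nu$ in place of $\nu_a$. Then
$$
cQ_l^0\le Q_l(a)\le CQ_l^0,\qquad\sum_lQ_l^0=2\varepsilon^{-2}\operatorname{Var}\nu\ge c .
$$

Thus $P^\circ$ acts on slopes by a positive matrix whose $l$th column lies between $cQ_l^0$ and $CQ_l^0$. Its Perron root $\vartheta^\circ$ is bounded below, and the entries of its Perron vector are mutually comparable. For such a matrix, Hopf's inequality [13] bounds all other eigenvalues in modulus by $\vartheta^\circ(C-c)/(C+c)$. Also, $\nu_a\ge c\nu$ implies $\vartheta^\circ\le1-c$. Repeated samples add only zero eigenvalues.

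So $\vartheta^\circ$ is the second eigenvalue of $P^\circ$ and is uniformly isolated. Its normalized eigenvector $\psi^\circ$ has stationary mean zero and comparable positive slopes, so these slopes are of order one. By (4.1), $(\mathcal P\psi^\circ)'\ge c$.

Next, write
$$
A_{ij}=e^{-(s_i-s_j)^2/\varepsilon^2}\exp\big(\delta_{ij}(2|s_i-s_j|-\delta_{ij})/\varepsilon^2\big).
$$
By (3.1), the last factor is $1+O(\ell^2)$, and it changes by $O(\ell^3)$ when $\mu_i$ moves by $O(\ell)$. The first factor is bounded below and Lipschitz. After row normalization, $n(P_{\rm res}-P^\circ)_{ij}$ is therefore $O(\ell^2)$, with increments $O(\ell^3)$ in $i$. The symmetric conjugates of the two matrices differ by $O(\ell^2)$ in norm. Weyl's inequality and the Davis–Kahan theorem [3] show that $\vartheta_1=\vartheta^\circ+O(\ell^2)$ is simple and that $\|\psi_1-\psi^\circ\|_{L^2(\nu)}\le C\ell^2$.

The operator $\mathcal P$ is bounded from $L^2(\nu)$ to $C^4$. Hence $g_0:=\vartheta_1^{t_{\rm res}-1}(\mathcal P\psi_1)\circ s$ is bounded in $C^4$ and satisfies $g_0'\ge c$. The numbers
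$$
\phi_i-g_0(\mu_i)=\vartheta_1^{t_{\rm res}-1}\big((P_{\rm res}-P^\circ)\psi_1\big)_i
$$
are $O(\ell^2)$, with increments $O(\ell^3)$ over distances $O(\ell)$. Blend them with a smooth partition of unity at scale $\ell$, using one nearby sample for each member of the partition. The resulting function has $j$th derivative $O(\ell^{3-j})$ for $j\ge1$. Adding it to $g_0$ gives $g$. On a regular design, choose the partition to be cardinal at the nodes. ∎

### 4.3. Kernel regression estimates

The Matérn kernel of order $m$ reproduces $H^m(\mathbb R)$ with squared norm $\sum_{j=0}^m\binom mj\|f^{(j)}\|_{L^2}^2$. Consider nodes with gaps comparable to $h$, spanning an interval $I$ of length comparable to one. Let $\mathcal If$ be the kernel interpolant of $f$.

Like every combination of kernel translates at the nodes, $\mathcal If$ lies in $C^{2m-2}(\mathbb R)$ and is annihilated by $(1-\partial^2)^m$ between nodes. It is annihilated by $(1+\partial)^m$ to the right of $I$ and by $(1-\partial)^m$ to the left.

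Minimal extension from $I$ induces the inner product
$$
\mathfrak a(f,v)=\sum_{j=0}^m\binom mj\int_If^{(j)}v^{(j)}+\text{endpoint terms}.
$$
The endpoint terms are fixed bilinear forms in the derivatives of order below $m$. Let $V_0$ be the subspace of $H^m(I)$ vanishing at the nodes. Then $\mathfrak a(\mathcal If,v)=0$ for $v\in V_0$.

**Lemma 4.3 (Uniform kernel estimates).** *Let $h$ be small, $f\in H^m(I)$, and $0\le j<m$.*

1. *If $|\mathfrak a(f,v)|\le K\int_I|v^{(m)}|$ for all $v\in V_0$, then $\|(f-\mathcal If)^{(j)}\|_{L^\infty(I)}\le CKh^{m-j}$. For $f\in C^m(I)$, the hypothesis holds with $K=C\|f\|_{C^m}$.*
2. *The KRR estimator $f_\lambda$ satisfies $\|(f_\lambda-\mathcal If)^{(j)}\|_{L^\infty(I)}\le C\sqrt{n\lambda}\,\|f\|_{H^m(I)}h^{-j}$.*

*Proof.* Rolle's theorem gives, for $v\in V_0$,
$$
|v^{(j)}(x)|\le Ch^{m-j-1}\int_{I\cap[x-Ch,x+Ch]}|v^{(m)}| .\tag{4.2}
$$
This proves the last assertion of part 1.

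For the main assertion we use a weighted energy argument, as in finite element maximum norm estimates. Put $e:=f-\mathcal If$, fix $x_0\in I$, and set
$$
\rho(x):=\operatorname{sech}(\theta(x-x_0)/h),\qquad W:=\int_I\rho\,|e^{(m)}|^2,\qquad0<\theta\le1 .
$$
Then $|\rho^{(l)}|\le C(\theta/h)^l\rho$ for $l\le m$. By (4.2),
$$
\int_I\rho\,|e^{(j)}|^2\le Ch^{2(m-j)}W,\qquad\rho(x)|e^{(j)}(x)|^2\le Ch^{2(m-j)-1}W .
$$
Leibniz's rule yields $\mathfrak a(e,\rho e)\ge(1-C\theta-Ch)W\ge W/2$ for a fixed small $\theta$. On the other hand,
$$
\mathfrak a(e,\rho e)=\mathfrak a(f,\rho e)\le K\int_I|(\rho e)^{(m)}|\le CK(hW)^{1/2}.
$$
Hence $W\le CK^2h$. Evaluation at $x_0$ proves part 1.

Comparison with $\mathcal If$ in the KRR functional bounds $f_\lambda-f$ at each node by $C\sqrt{n\lambda}\|f\|_{H^m(I)}$. The function $f_\lambda-\mathcal If$ is the kernel interpolant of these values. Apply part 1 to a sum of disjoint bumps of width comparable to $h$ that takes the same values. ∎

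Vector-valued versions follow by taking inner products with unit vectors.

### 4.4. Deterministic and high probability PPMD bounds

**Theorem 4.4 (PPMD attains order four).** *Let $q=1$, and use the Matérn kernel of order $4$ with ridge parameters at most $h^{11}$ in all three regressions. Under Assumption 1, every sufficiently fine regular design gives*
$$
\sup_{\mu\in\mathcal D}\|u(\mu)-\widehat u(\mu)\|\le Ch^4 .
$$

*Proof.* Let $\varphi:=\mathcal Ig$ interpolate the coordinates, with $g$ from Lemma 4.2. Lemma 4.3 with $K=C/h$ gives $\|\varphi\|_{C^3(\mathcal D)}\le C$ and $\varphi'\ge c$.

On each cell, $\varphi'''$ is annihilated by $(1-\partial^2)^4$. The inverse inequality for this fixed finite-dimensional space, followed by the differential equation for $\varphi$, gives
$$
|\varphi^{(j)}|\le Ch^{3-j}\quad(3\le j\le7),\qquad|\varphi^{(8)}|\le Ch^{-3}.\tag{4.3}
$$
At $\pm1$, the exterior equations express $\varphi^{(4)},\varphi^{(5)},\varphi^{(6)}$ through lower derivatives. These endpoint values are therefore bounded.

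Define $F:=\mathbf r\circ\varphi^{-1}$ on $I:=\varphi(\mathcal D)$. Then $F(\phi_i)=\mathbf r_i$ and $F\in C^6(I)$. Moreover, $\|F\|_{C^3}\le C$, $\|F\|_{C^4}\le C/h$, and the derivatives of $F$ up to order six are bounded at the endpoints.

Between nodes, $F^{(8)}\circ\varphi$ is a sum of bounded multiples of products $\prod_l\varphi^{(j_l)}$ with $j_l\ge2$ and $\sum_l(j_l-1)\le7$. A factor $\varphi^{(8)}$ occurs only alone. In every other product, $\sum_l(j_l-3)_+\le4$. Thus (4.3) gives $\|F^{(8)}\|\le Ch^{-4}$. This is where the equal orders of the two kernels matter: the inverse inequality alone would give $h^{-5}$.

For $v\in V_0$, integrate $\int_IF^{(4)}v^{(4)}$ by parts four times on each cell. The interior boundary terms vanish, because $F\in C^6$ and $v$ is zero at the nodes. By (4.2),
$$
\|\mathfrak a(F,v)\|\le Ch^{-4}\int_I|v|+C\sum_{j\le3}\|v^{(j)}\|_\infty\le C\int_I|v^{(4)}| .
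$$
Lemma 4.3 now gives $\|(F-\mathcal IF)^{(j)}\|_\infty\le Ch^{4-j}$ for $j\le3$.

Since $\sqrt{n\lambda}\le Ch^5$, part 2 of that lemma gives $\widehat\phi=\varphi+O(h^4)$ on $\mathcal D$ and $\|(\widehat{\mathcal K}-F)^{(j)}\|_{L^\infty(I)}\le Ch^{4-j}$. Outside $I$, the map $\widehat{\mathcal K}$ is the decaying solution determined by its bounded endpoint derivatives of order at most three. It is therefore uniformly Lipschitz on $\mathbb R$, and
$$
\widehat{\mathcal K}(\widehat\phi(\mu))=F(\varphi(\mu))+O(h^4)=\mathbf r(\mu)+O(h^4).
$$
Finally, Lemma 4.3 gives $\widehat z=z+O(h^4)$. ∎

The test problems satisfy the hypotheses of this theorem. Theorems 3.3 and 4.4 therefore identify four as the best worst-case order of one-coordinate PPMD, under the conditions of Theorem 3.3.

**Theorem 4.5 (Independent samples).** *Let the parameters be independent with a common density between $1/B$ and $B$. Let $q=1$, and use the Matérn kernel of order $3$ with $\lambda=(\log n/n)^6$ in all three regressions. For large $n$, there is an event of probability at least $1-1/n$ on which Assumption 1 implies*
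$$
\|u-\widehat u\|_{L^2(\mathcal D)}\le C(\log n/n)^3 .
$$

*Proof.* By Chernoff's inequality and a union bound over a partition, the design is balanced at a scale $\ell\asymp\log n/n$ with the stated probability.

Take $g$ from Lemma 4.2. Extend $g$ and $\mathbf r\circ g^{-1}$ to $\mathbb R$ with bounded $H^3$ norms. They fit the respective training data within $O(\ell^3)$. Comparison in the KRR functionals shows that $\widehat\phi$ and $\widehat{\mathcal K}$ have bounded $H^3$ norms and root mean square training errors $O(\ell^3)$. In particular, $\widehat{\mathcal K}$ is uniformly Lipschitz.

The functions $\widehat\phi-g$ and $\widehat{\mathcal K}\circ g-\mathbf r$, and likewise $\widehat z-z$, thus have bounded $H^3(\mathcal D)$ norms and root mean square $O(\ell^3)$ on the samples. Each of them satisfies
$$
\|e\|_{L^2}^2\le\frac Cn\sum_i\|e(\mu_i)\|^2+C\ell^6\|e'''\|_{L^2}^2 .
$$
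To see this, take five consecutive intervals of length $\ell$. In the first, third, and fifth, choose a sample minimizing $\|e\|$, and compare $e$ with its quadratic interpolant at these samples. Then sum over a cover of $\mathcal D$ with bounded overlap.

All three errors are therefore $O(\ell^3)$ in $L^2$. The Lipschitz bound on $\widehat{\mathcal K}$ completes the proof. ∎

**Proposition 4.6 (Straight chords).** *On the test problems, replace $d_G(i,j)$ by $\|\mathbf r_i-\mathbf r_j\|$. For each $m\ge2$, PPMD with one coordinate, Matérn kernels of order $m$, and ridge parameters at most $h^{2m+1}$ has uniform error $O(h^m)$.*

*Proof.* Parametrize $\gamma$ by arc length and repeat the proof of Lemma 4.2 with the kernel $\exp(-\|\gamma(a)-\gamma(b)\|^2/\varepsilon^2)$. In (4.1), the factor $b-b'$ becomes $\langle\gamma'(a),\gamma(b)-\gamma(b')\rangle$, which is comparable to $b-b'$ by (3.2). Now $P_{\rm res}=P^\circ$. Hence $\phi_i=g_0(\mu_i)$ exactly, with $g_0'\ge c$ and $g_0$ bounded in $C^m$. Apply Lemma 4.3 to $z$, $g_0$, and $\mathbf r\circ g_0^{-1}$, and conclude as in Theorem 4.4. ∎

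## 5. Conclusions

For one parameter and a smooth embedded residual arc, PPMD with suitable kernels converges much faster than the population comparison in [10] indicates. The improvement has a limit set by the shortest-path distances. With one coordinate, a prescribed lifting kernel, and a reflection-invariant parameter kernel, the best worst-case uniform order on regular designs is four. With $q$ coordinates, the best order among graph-metric schemes with continuous encoders and bounded weights is $q+3$.

Several questions remain open. For $q\ge2$, the scheme attaining $q+3$ is not a composition of two ridge regressions, and we do not know whether PPMD itself reaches that order. The lower bounds use specially constructed designs, with repeated samples unless $q=1$ and $k_0\le2$. They do not determine the optimal rate for independent samples, and they do not cover discontinuous selection of the lifting from the residual data. Parameter domains of higher dimension are not treated here.
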